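\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\inr}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Robust testing of low-dimensional functions\\ beyond Gaussian space}
\author{Claude}
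\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear $k$-junta is a function on $\R^n$ that depends on only $k$ linear forms. De, Mossel and Neeman showed that, under the standard Gaussian measure, the best correlation of a black-box classifier with a class of $s$-smooth linear $k$-juntas can be estimated with a number of queries independent of $n$. We show that a spectral gap is all that is required of the measure. For an arbitrary classifier and an input distribution $\mu$, we estimate the best correlation to within $\eps$ using
\begin{enumerate}
\item $2^{\poly(\kappa ks/\eps)}$ queries, whenever $\mu$ satisfies a Poincar\'e inequality with constant $\kappa$;
\item $\poly(ks\log n/\eps)$ queries, times the logarithm of the number of allowed functions of the $k$ forms, whenever $\mu$ is isotropic and log-concave.
\end{enumerate}
In particular, under every log-concave distribution, intersections of $k$ halfspaces have a fully noise tolerant tester with $\poly(k\log n/\eps)$ queries. To our knowledge, no bound sublinear in $n$ was known in this generality, even for one halfspace. The testers are non-adaptive. They need not know $\mu$ if they may choose their queries from a large enough unlabeled sample. We also show that isotropy, subgaussian tails and anticoncentration do not suffice for a dimension-free bound.
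\end{abstract}

\section{Introduction}

Suppose that we can query a complicated classifier on $\R^n$, and would like to know how well it can be imitated by a model that looks at a few linear features. Finding such a model takes a number of queries that grows linearly with $n$. When the inputs are standard Gaussian, deciding how good the best model is takes a number of queries that does not grow with $n$ at all~\cite{DMN21}. The proof uses rotation invariance and the independence of orthogonal directions, which together characterize the Gaussian. In this paper we show that the conclusion survives without either of them.

\subsection{Linear Junta Testing}

A \emph{frame} is a $k\times n$ matrix $W$ with orthonormal rows. A \emph{linear $k$-junta} is a function $x\mapsto\phi(Wx)$, where $W$ is a frame and $\phi:\R^k\to[-1,1]$ is called the \emph{link}. Halfspaces, intersections of $k$ halfspaces and networks with $k$ units in the first layer are all examples.

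\begin{definition}
For a distribution $\mu$ on $\R^n$, a class $\cC$ of links and $f:\R^n\to\{-1,1\}$, let
\[
\rho_{\mu,\cC}(f)=\sup_{\phi\in\cC}\ \sup_{W\text{ a frame}}\ \E_{X\sim\mu}[f(X)\phi(WX)].
\]
\end{definition}

If the links are Boolean, then $(1-\rho_{\mu,\cC}(f))/2$ is the distance under $\mu$ from $f$ to the corresponding class of linear juntas. Estimating $\rho_{\mu,\cC}(f)$ is therefore the same as \emph{fully noise tolerant testing}~\cite{PRR06}, that is, distinguishing distance at most $c$ from distance at least $c+\eps$ for any given $c$. Nothing is assumed about $f$, so the noise is adversarial.

De, Mossel and Neeman introduced the testing of linear juntas in~\cite{DMN19}, and showed that the links must be assumed smooth in some sense. In~\cite{DMN21} they estimated $\rho_{\mu,\cC}(f)$ with $k^{\poly(s/\eps)}$ queries when $\mu$ is the standard Gaussian measure $\gamma$ and the links have surface area at most $s$. We use the following version of their smoothness condition. Throughout, $G$ is a standard Gaussian vector of the appropriate dimension.

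\begin{definition}
Write $\phi_t(z)=\E[\phi(z+tG)]$. The link $\phi$ is \emph{$s$-smooth for $\mu$} if $\E_{X\sim\mu}|\phi(WX)-\phi_t(WX)|\le st$ for every $t>0$ and every frame $W$.
\end{definition}

An $L$-Lipschitz link is $L\sqrt k$-smooth for every $\mu$. If the one-dimensional marginals of $\mu$ have densities at most $1$, then every Boolean function of $k$ halfspaces is $2k$-smooth. This holds for isotropic log-concave measures~\cite{LV07}, where \emph{isotropic} means centered with identity covariance.

\subsection{Testing Under Other Distributions}

The introduction of~\cite{DMN21} ends by noting that the tester works only for Gaussian inputs, and asks whether weaker noise models would allow distribution-free testing. Little is known between these two extremes, even for halfspaces without noise. Matulef, O'Donnell, Rubinfeld and Servedio~\cite{MORS10} gave dimension-free testers for the Gaussian and for the uniform measure on the cube. Harms~\cite{Har19} gave a tester with $\tilde O(\sqrt n)$ samples for rotation-invariant distributions. In the distribution-free model, $\tilde\Omega(n)$ samples or queries are necessary~\cite{BFH21,CP22}. Recently Chen, Ferreira Pinto, Harms and Servedio~\cite{CFHS26} obtained $\tilde O(n^{2/3})$ queries in an intermediate ``distribution-robust'' model. For a general log-concave distribution, the best tolerant tester that we are aware of learns the best halfspace, at a cost linear in $n$.

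\subsection{Our Results: Noise tolerant testing from a spectral gap}

We call $\mu$ \emph{$\kappa$-Poincar\'e} if it has mean zero and finite second moments, and $\Var_\mu(u)\le\kappa\,\E_\mu|\nabla u|^2$ for all $C^1$ functions $u\in L^2(\mu)$. After centering, this holds with $\kappa$ independent of $n$ for strongly log-concave measures, for products of isotropic log-concave measures on the line, and for bounded reweightings of these. It also holds, with $\kappa=L^2$, for the output of any $L$-Lipschitz generative model driven by Gaussian noise. Such a measure need not have a density or any symmetry. We always take $\kappa,s\ge1$, $\eps\le 1/2$ and $n\ge\max(k,2)$.

\begin{theorem}\label{thm:poincare}
Let $\mu$ be $\kappa$-Poincar\'e, and let $\cC$ be any class of links that are $s$-smooth for $\mu$. There is an algorithm which, given oracle access to $f:\R^n\to\{-1,1\}$, makes $2^{\poly(\kappa ks/\eps)}$ non-adaptive queries and estimates $\rho_{\mu,\cC}(f)$ to within $\eps$ with probability at least $2/3$.
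\end{theorem}

For log-concave measures we give a second algorithm. Its cost is polynomial in $k$, $s$ and $1/\eps$, and it has only a polylogarithmic dependence on $n$.

\begin{theorem}\label{thm:logconcave}
Let $\mu$ be isotropic, log-concave and $\kappa$-Poincar\'e, and let $\cC$ be a finite class of links that are $s$-smooth for $\mu$. Then the same guarantee holds with
\[
\poly(\kappa ks/\eps)\cdot\log n\cdot\log(2|\cC|)
\]
non-adaptive queries. One can always take $\kappa=O(\log n)$.
\end{theorem}

Infinite classes are handled by passing to a net, as in the next statement.

\begin{corollary}\label{cor:halfspaces}
Let $\mu$ be any log-concave distribution on $\R^n$, and let $\mathcal G$ be a family of Boolean functions of $k$ bits. The distance from $f$ to $\{g(h_1,\dots,h_k): g\in\mathcal G,\ h_i\text{ halfspaces}\}$ can be estimated to within $\eps$ with $\poly(k\log n/\eps)\cdot\log(2|\mathcal G|)$ non-adaptive queries.
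\end{corollary}

\subsubsection*{Unknown distributions.}
The algorithms above depend on $\mu$. This knowledge can be replaced by unlabeled data.

\begin{theorem}\label{thm:pool}
Suppose that $\mu$ is unknown, but satisfies the hypotheses of Theorem~\ref{thm:poincare} or Theorem~\ref{thm:logconcave}. Then the same query bound is achieved by an algorithm that draws a pool of $N(n,\kappa,s,\eps)$ unlabeled samples from $\mu$ and queries $f$ only at points of the pool.
\end{theorem}

The pool cannot have polynomial size: with such a pool, halfspace testing needs $n^{\Omega(1)}$ labels already for the Gaussian~\cite{BBBY12}. As in~\cite{DMN21}, the resource we count is queries, and we make no claim about running time.

\subsubsection*{The role of the spectral gap.}
Learning algorithms for halfspaces typically need only concentration and anticoncentration of the marginals. Dimension-free testing needs more.

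\begin{theorem}\label{thm:lower}
For infinitely many $n$ there is an isotropic mixture $\mu$ of centered Gaussians, each with covariance between $\frac12I$ and $\frac32I$, under which estimating the distance to halfspaces to within $0.02$ requires $\Omega(\log n)$ queries. This holds for adaptive algorithms that know $\mu$.
\end{theorem}

We do not know whether one algorithm can be both dimension-free and polynomial in $\kappa ks/\eps$.

\subsection{Techniques}

The tester of~\cite{DMN21} rests on two facts about Gaussian space.
\begin{enumerate}
\item[I.] Given a bounded function $w$ and a Gaussian point $x$, one can estimate $\inr{\E[w(G)G]}{x}$ from a few values of $w$. This gives implicit access to gradients, without ever writing them down.
\item[II.] A few gradients of a smoothed $f$ span a subspace outside of which a junta may be averaged, because the remaining directions act as independent Gaussian noise.
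\end{enumerate}

To replace I, we use the Markov chain that adds Gaussian noise to a point and then resamples it from the posterior under $\mu$. Each increment of this chain is a difference of two \emph{exactly} Gaussian vectors, and the Poincar\'e inequality makes the chain forget its starting point. A sample of $\mu$ is thus, up to a small error in every direction, a bounded multiple of an average of Gaussian vectors. So I can be applied to it.

Fact II fails for general $\mu$. Orthogonal directions are dependent, and a direction that is irrelevant to $f$ may become relevant once another one has been found. We prove a decoupling theorem: if $RX$ is noticeably dependent on a finite-valued label, then a row of $R$ correlates with a vector to which we have implicit access. We apply it repeatedly, with a label consisting of $f$ and the features found so far. What finally remains of the optimal frame is independent noise, but its law need not be Gaussian. We reproduce that law from a library of matrices that depends only on $\mu$ and has size independent of $n$.

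The recursion is what makes Theorem~\ref{thm:poincare} exponential. For log-concave measures we remove it with an invariance principle. We show that all the non-Gaussian behavior of $\mu$ is captured by a set of directions of Gaussian width $O(\sqrt{\log n})$. These play the part of the coordinate directions in the invariance principle for product measures~\cite{MOO10}. Two frames that nearly agree on these directions, and on a few reweighted gradients of a smoothed $f$, give nearly the same correlation with $f$.

\paragraph{Related work:}
The estimate in I goes back to~\cite{MORS10,DMN19}. Gradient methods were also used for agnostic learning with queries in Gaussian space~\cite{DKKTZ24}, and Kong and Valiant~\cite{KV18} estimate the quality of the best linear model from about $\sqrt n$ random examples. Our chain is the proximal sampler~\cite{LST21}, whose spectral gap was bounded in~\cite{CCSW22}. The splitting of its increments is a discrete form of the Lyons--Zheng decomposition~\cite{LZ88}. The iteration follows the proof of the weak regularity lemma~\cite{FK99}, and telescoping mutual information is familiar from correlation rounding~\cite{RT12}. Building Stein kernels from Lipschitz images of a Gaussian is due to Chatterjee~\cite{Cha09}; see also~\cite{Fat19}. The use of Gaussian width to measure a set of gradients comes from Eldan~\cite{Eld18}.

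\section{Preliminaries}

We write $X\sim\mu$, $|\cdot|$ for the Euclidean norm, $W_l$ for the $l$th row of $W$, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. The oracle may be randomized: a query at $x$ returns a fresh sample $f(x)\in\{-1,1\}$ with mean $\bar f(x)$. The accuracy parameter $\delta$ is always below a small absolute constant.

Let $\cF$ be the set of $C^3$ functions $\R^k\to[-1,1]$ whose derivatives of orders $1,2,3$ have norm at most $1$ as multilinear forms. For $\phi\in\cF$ and any $k\times n$ matrix $W$, set
\[
\Gamma_\phi(W)=\E[f(X)\phi(WX)].
\]
A $\kappa$-Poincar\'e measure has covariance at most $\kappa I$, so
\begin{equation}\label{eq:lip}
|\Gamma_\phi(W)-\Gamma_\phi(W')|\le\sqrt\kappa\,\|W-W'\|_F .
\end{equation}

\subsection{The resampling chain}

Fix $\sigma>0$, and let $\mu_y(dx)\propto e^{-|x-y|^2/2\sigma^2}\mu(dx)$ be the law of $X$ given $X+\sigma G=y$. The \emph{$\sigma$-chain} moves from $X_j$ by drawing a fresh Gaussian $G_j$, setting $Y_j=X_j+\sigma G_j$, and drawing $X_{j+1}\sim\mu_{Y_j}$. With $G_j'=(Y_j-X_{j+1})/\sigma$ we have
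\begin{equation}\label{eq:increment}
X_j-X_{j+1}=\sigma(G'_j-G_j).
\end{equation}
If $X_0\sim\mu$, then $(X_{j+1},Y_j)$ has the same law as $(X_j,Y_j)$. Hence $G'_j$ is also standard Gaussian.

Let $\nu$ be the law of $Y_0$, and define $Q:L^2(\nu)\to L^2(\mu)$ by $Qu(x)=\E[u(x+\sigma G)]$. Its adjoint is $Q^*h(y)=\int h\,d\mu_y$. The transition operator of the chain is $K=QQ^*$, so $0\preceq K\preceq I$.

\begin{lemma}[cf.~\cite{CCSW22}]\label{lem:gap}
If $\mu$ is $\kappa$-Poincar\'e and $\E_\mu h=0$, then $\|Kh\|_2\le\frac{\kappa}{\kappa+\sigma^2}\|h\|_2$.
\end{lemma}
\begin{proof}
Let $u$ be bounded with $\E_\nu u=0$. Since $\nabla Qu(x)=\sigma^{-1}\E[u(x+\sigma G)G]$, Bessel's inequality gives $|\nabla Qu(x)|^2\le\sigma^{-2}\Var(u(x+\sigma G))$. By the Poincar\'e inequality and the law of total variance,
\[
\|Qu\|_2^2\le\kappa\sigma^{-2}\big(\|u\|_2^2-\|Qu\|_2^2\big).
\]
So on functions of mean zero, $\|K\|=\|Q\|^2\le\kappa/(\kappa+\sigma^2)$.
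\end{proof}

\subsection{Useful results from high-dimensional probability}

\begin{fact}[Klartag~\cite{Kla23}]\label{fact:kls}
Every isotropic log-concave measure on $\R^n$ is $O(\log n)$-Poincar\'e.
\end{fact}

\begin{fact}[Caffarelli~\cite{Caf00}]\label{fact:caf}
Suppose a probability measure has density $e^{-V(x)-|x|^2/2\sigma^2}$ with $V:\R^n\to\R\cup\{\infty\}$ convex. Then the optimal transport map from $\gamma$ to this measure is $\sigma$-Lipschitz.
\end{fact}

\begin{fact}[{\cite[Theorem 4.1.1]{Tro15}}]\label{fact:nck}
Let $T_1,\dots,T_n$ be $p\times n$ matrices with $\|\sum_iT_iT_i^T\|\le v$ and $\|\sum_iT_i^TT_i\|\le v$. For $g\sim\gamma$, we have $\E\|\sum_ig_iT_i\|\le\sqrt{2v\ln(p+n)}$.
\end{fact}

\begin{fact}[see~\cite{Ver18}]\label{fact:nets}
(Sudakov) A set $S\subset\R^n$ with $\E\sup_{v\in S}\inr Gv\le w$ contains an $\eta$-net of size $\exp(O(w^2/\eta^2))$. (Maurey) Every point in the convex hull of a subset $S$ of the Euclidean unit ball is within $p^{-1/2}$ of an average of $p$ points of $S$.
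\end{fact}

\subsection{Algorithmic ingredients}

A \emph{probe} is a randomized procedure $w$ that takes a point of $\R^n$, makes non-adaptive queries to $f$, and returns a number in $[-1,1]$. Its \emph{vector} is $v=\E[w(G)G]$, which has $|v|\le1$ by Bessel's inequality. The next lemma lets us use $v$ as a feature under any Poincar\'e measure.

\begin{lemma}\label{lem:eval}
Let $\pi$ be $\kappa$-Poincar\'e and $\alpha\in(0,\frac12)$. There is a procedure which, given $x\in\R^n$ and a probe $w$ with vector $v$, calls $w$ at $\poly(\kappa/\alpha)$ points chosen without reference to $w$. It returns $\hat v(x)$ such that $\E_{X\sim\pi}(\hat v(X)-\inr vX)^2\le\alpha^2$.
\end{lemma}
\begin{proof}
Set $\sigma=\sqrt\kappa$, $J=\lceil\log_2(3\sqrt\kappa/\alpha)\rceil$ and $\theta=\alpha/(3\sigma J)$. Run the $\sigma$-chain of $\pi$ from $X_0=x$. Pick $j$ uniformly from $\{0,\dots,J-1\}$ and a fresh Gaussian $G$, and let
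\[
\xi=\frac{\sigma J}{\theta}\Big(w\big(\theta G'_j+\sqrt{1-\theta^2}\,G\big)-w(G)\Big).
\]
Let $\sum_dw_d$ be the Hermite decomposition of $g\mapsto\E[w(g)]$. Then $w_1=\ell$, where $\ell=\inr v\cdot$. The function $e=\sum_{d\ge2}\theta^{d-1}w_d$ has norm at most $\theta$ in $L^2(\gamma)$, and
\[
\E[\xi\mid X_0]=\sigma\sum_{j<J}\E[\ell(G'_j)+e(G'_j)\mid X_0].
\]
Since $\E[G_j\mid X_0]=0$, equation~\eqref{eq:increment} shows that the terms involving $\ell$ sum to $\ell(X_0)-K^J\ell(X_0)$.

Now let $X_0\sim\pi$. By Lemma~\ref{lem:gap}, $\|K^J\ell\|_2\le2^{-J}\sqrt\kappa\le\alpha/3$. Each $G'_j$ is standard Gaussian, so the terms involving $e$ have total $L^2$ norm at most $\sigma J\theta=\alpha/3$. Finally $|\xi|\le2\sigma J/\theta$. Averaging $\lceil(6\sigma J/\theta\alpha)^2\rceil$ independent runs from $x$ therefore leaves a sampling error of at most $\alpha/3$ in $L^2$.
\end{proof}

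\section{Relevant directions and correlation with linear juntas}

This section contains our two structural theorems.

\subsection{Decoupling under a Poincar\'e inequality}

Let $\cZ$ be a finite set. A \emph{label} is a randomized map $Z:\R^n\to\cZ$, using fresh randomness at each call. Put
\begin{equation}\label{eq:params}
L=\ln(|\cZ|/\delta),\qquad\sigma=\frac{\delta}{4kL\sqrt\kappa},\qquad J=\lceil2\kappa L/\sigma^2\rceil .
\end{equation}
An \emph{anchor} is a pair $a=(x,j)$, with $x\sim\mu$ and $j$ independent and uniform in $\{0,\dots,J-1\}$. For $H:\cZ\to[-1,1]$, use the $\sigma$-chain to define
\[
v_H(a)=\E\big[H(Z(X_{j+1}))\,G_0\mid X_0=x\big].
\]
This vector has norm at most $1$. We write $v_z(a)$ when $H$ is the indicator of $z$, and set
\[
\beta_Z(r)=\E_a\sum_{z\in\cZ}|\inr r{v_z(a)}|=\E_a\max_{H:\cZ\to\{-1,1\}}\inr r{v_H(a)}.
\]
Thus $\beta_Z$ is a seminorm, and $\beta_Z(r)\le|r|$.

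\begin{theorem}\label{thm:decouple}
Let $\mu$ be $\kappa$-Poincar\'e, and let $X,X^*\sim\mu$ be independent. Let $Z$ be a label, let $R$ be a $k\times n$ matrix with rows of norm at most $1$, and let $\psi_z\in\cF$ for each $z\in\cZ$. Then
\[
\big|\E[\psi_{Z(X)}(RX)]-\E[\psi_{Z(X)}(RX^*)]\big|\le3\delta+\sigma J\sum_{l=1}^k\beta_Z(R_l).
\]
\end{theorem}
\begin{proof}
Let $h_z(x)=\Pr[Z(x)=z]$ and $g_z(x)=\psi_z(Rx)$. The difference in question is $\sum_z\Cov_\mu(h_z,g_z)$. We have $|Qg_z-g_z|\le\sigma^2k/2$ and $\sum_zh_z=1$. So replacing each $g_z$ by $Qg_z$ changes the sum by at most $\sigma^2k\le\delta$. Next,
\[
\Cov_\mu(h_z,Qg_z)=\sum_{j<J}\inr{K^jh_z}{(I-K)Qg_z}_\mu+\Cov_\mu(K^Jh_z,Qg_z).
\]
By Lemma~\ref{lem:gap}, the last terms contribute at most $|\cZ|e^{-J\sigma^2/2\kappa}\le\delta$ in total.

Let $X_0\sim\mu$ and $u_{j,z}(y)=Q^*K^jh_z(y)=\Pr[Z(X_{j+1})=z\mid Y_0=y]$. Since $(I-K)Q=Q(I-Q^*Q)$,
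\[
\inr{K^jh_z}{(I-K)Qg_z}_\mu=\E\big[\big(u_{j,z}(Y_0)-Qu_{j,z}(X_0)\big)\,g_z(Y_0)\big].
\]
Into this we substitute the Taylor expansion
\[
g_z(Y_0)=g_z(X_0)+\sigma\sum_l\partial_l\psi_z(RX_0)\inr{R_l}{G_0}+r_z,\qquad|r_z|\le\tfrac12\sigma^2|RG_0|^2.
\]
The first term contributes zero. The second contributes $\sigma\sum_l\E[\partial_l\psi_z(RX_0)\inr{R_l}{v_z(X_0,j)}]$. Summed over $j$ and $z$, this is at most $\sigma J\sum_l\beta_Z(R_l)$ in absolute value.

It remains to bound the remainders. Let $D_j=\sum_z|u_{j,z}(Y_0)-Qu_{j,z}(X_0)|$. This is the $\ell_1$ distance between the law of $Z(X_{j+1})$ given $Y_0$ and its law given $X_0$. Let $I_j=I(Z(X_j);X_0)$ denote mutual information. The sequence $X_0,Y_0,X_1,Z(X_{j+1})$ is Markov, so Pinsker's inequality, data processing and stationarity give
\[
\tfrac12\E D_j^2\le I(Z(X_{j+1});Y_0\mid X_0)=I(Z(X_{j+1});Y_0)-I_{j+1}\le I_j-I_{j+1}.
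\]
Hence $\sum_j\E D_j^2\le2I_0\le2L$. Also $\E|RG_0|^4\le3k^2$ and $J\le3\kappa L/\sigma^2$. By Cauchy--Schwarz, the remainders contribute at most
\[
\tfrac{\sqrt3}2\sigma^2k\sqrt{2JL}\le3\sigma kL\sqrt\kappa\le\delta.\qedhere
\]
\end{proof}

\subsection{An invariance principle for log-concave measures}

In this subsection $\mu$ is isotropic, log-concave and $\kappa$-Poincar\'e. We set $B=\kappa/\delta$ and $\eta=\delta^2/B$.

\begin{theorem}\label{thm:invariance}
From $\mu$ and $\delta$ alone one can construct a set $\cD$ of $n^{O(1/\eta^2)}$ vectors of norm at most $1$, and for each $x\in\R^n$ a one-query probe, whose vector we call $u(x)$, with the following property. Let $W,W'$ be $k\times n$ matrices with rows of norm at most $2$, let $\Delta=W'-W$, and suppose that
\begin{enumerate}
\item $\|W'W'^T-WW^T\|_{\max}\le\delta$;
\item $|\Delta v|\le2\eta$ for all $v\in\cD$;
\item $\E|\inr{\Delta_l}{u(X)}|\le5\eta$ for all $l$.
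\end{enumerate}
Then $|\Gamma_\phi(W)-\Gamma_\phi(W')|=O(k^3\delta)$ for every $\phi\in\cF$.
\end{theorem}

The proof uses two lemmas. The first is an approximate integration by parts formula.

\begin{lemma}\label{lem:stein}
There are a smooth $1$-Lipschitz map $b:\R^n\to\R^n$ and a matrix-valued function $\tau$ with $\|\tau(x)\|\le B$ such that
\begin{equation}\label{eq:stein}
\E[F(X)b(X)]=\E[\tau(X)\nabla F(X)]
\end{equation}
for every $C^1$ function $F$ whose gradient grows at most linearly. Moreover, for every $r\in\R^n$,
\[
\|\inr r{b(X)}\|_2\le|r|,\qquad\|\inr r{X-b(X)}\|_2\le\delta|r|,\qquad\text{and}\qquad\|\E\tau(X)-I\|\le\delta.
\]
\end{lemma}

For the Gaussian, $\tau$ is constant. The second lemma says that in general its fluctuations are confined to few directions. For a bounded $C^1$ function $h$ with bounded gradient, write
\[
\|h\|_{1,2}^2=\E h^2+\E|\nabla h|^2,\qquad M(h)=B^{-1}\E[(h(X)-\E h)\,\tau(X)].
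\]

\begin{lemma}\label{lem:width}
The set $S=\{M(h)\xi:\|h\|_{1,2}\le1,\ |\xi|\le1\}$ lies in the unit ball, and $\E\sup_{v\in S}\inr Gv=O(\sqrt{\log n})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:invariance}]
Let $\cD\subset S$ be an $\eta$-net. Lemma~\ref{lem:width} and Sudakov's inequality give the bound on its size. Since $|\Delta_l|\le4$, the second hypothesis implies
\begin{equation}\label{eq:light}
|\inr{\Delta_l}{M(h)\xi}|\le6\eta\,\|h\|_{1,2}\,|\xi|\qquad\text{for all }h,\xi.
\end{equation}

\emph{Smoothing.} Use the $\delta$-chain to define $\tilde f=K\bar f$. This function is smooth and bounded by $1$, and $\nabla\tilde f(x)=\delta^{-1}\E[f(X_1)G_0\mid X_0=x]$ has norm at most $1/\delta$. We have $\E[\tilde f(X)\phi(WX)]=\E[f(X_1)\phi(WX_0)]$. By~\eqref{eq:increment}, this differs from $\Gamma_\phi(W)$ by at most $2\delta\|W\|_F$. The same holds for $W'$, so we may replace $f$ by $\tilde f$.

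\emph{The probe.} Given $x$, let $P=\tau(x)/B$. On input $g$, the probe sets $G_0=P^Tg+(I-P^TP)^{1/2}G$ with $G$ fresh. It takes one step of the $\delta$-chain from $x$ with this $G_0$, and returns $f(X_1)$. If $g$ is standard Gaussian, then so is $G_0$, and $\E[g\mid G_0]=PG_0$. The vector of the probe is therefore
\[
u(x)=(\delta/B)\,\tau(x)\nabla\tilde f(x).
\]

\emph{Interpolation.} For $t\in[0,1]$ let $W^t=W+t\Delta$ and $U(x)=W^tx+\sqrt{t(1-t)}\,\Delta G$. Set $\Psi(t)=\E[\tilde f(X)\phi(U(X))]$. Define
\[
\psi_l(x)=\E_G[\partial_l\phi(U(x))],\qquad h_{lm}(x)=\tilde f(x)\,\E_G[\partial_l\partial_m\phi(U(x))].
\]
Then $|\psi_l|,|h_{lm}|\le1$ and $\|h_{lm}\|_{1,2}\le1+1/\delta+2\sqrt k$. For $0<t<1$, integration by parts in $G$ gives
\begin{equation}\label{eq:derivative}
\Psi'(t)=\sum_l\E[\tilde f\psi_l\inr{\Delta_l}X]+\big(\tfrac12-t\big)\sum_{l,m}\inr{\Delta_l}{\Delta_m}\,\E h_{lm}.
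\end{equation}
In the $l$th term of the first sum, replace $X$ by $b(X)$ at a cost of $4\delta$. Then apply~\eqref{eq:stein} to $F=\tilde f\psi_l$, whose gradient is $\psi_l\nabla\tilde f+\sum_mh_{lm}W^t_m$. The result is
\[
\frac B\delta\,\E[\psi_l\inr{\Delta_l}{u(X)}]+B\sum_m\inr{\Delta_l}{M(h_{lm})W^t_m}+\sum_m\inr{\Delta_l}{(\E\tau)W^t_m}\,\E h_{lm}.
\]
Recall that $B\eta=\delta^2$. The first term is at most $5\delta$ in absolute value, by the third hypothesis. The second is $O(k^{3/2}\delta)$ by~\eqref{eq:light}. In the third, replacing $\E\tau$ by $I$ costs $O(k\delta)$. Returning to~\eqref{eq:derivative} and using $h_{lm}=h_{ml}$,
\begin{align*}
\Psi'(t)&=\sum_{l,m}\inr{\Delta_l}{W_m+\tfrac12\Delta_m}\,\E h_{lm}+O(k^3\delta)\\
&=\frac12\sum_{l,m}(W'W'^T-WW^T)_{lm}\,\E h_{lm}+O(k^3\delta).
\end{align*}
By the first hypothesis this is $O(k^3\delta)$. Integrating over $t$ finishes the proof.
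\end{proof}

We now prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
Use the chain with $\sigma^2=B$. Let $c(y)$ be the mean of $\mu_y$, and set $b(x)=x-Qc(x)$. For $\ell=\inr r\cdot$ we have $\inr rb=(I-K)\ell$ and $\|\ell\|_2=|r|$. The first two norm bounds thus follow from $0\preceq K\preceq I$ and Lemma~\ref{lem:gap}.

By Fact~\ref{fact:caf}, $\mu_y$ is the law of $S_y(G)$ for a $\sigma$-Lipschitz map $S_y$. In particular its covariance is at most $\sigma^2I$. The Jacobian of $c$ is this covariance divided by $\sigma^2$, so it lies between $0$ and $I$. The same is then true of the Jacobian of $b$.

Let $G^t=tG+\sqrt{1-t^2}\,\tilde G$, with $t$ uniform in $[0,1]$ and $\tilde G$ an independent Gaussian. The Gaussian covariance identity says that $\Cov(p(G),q(G))=\E\inr{\nabla p(G^t)}{\nabla q(G)}$. With $Y\sim\nu$ independent of these variables, it gives
\[
\E[F(X)b(X)]=\E\big[\Cov_{\mu_Y}(x,F(x))\big]=\E\big[DS_Y(G^t)\,DS_Y(G)^T\,\nabla F(S_Y(G))\big].
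\]
Since $S_Y(G)\sim\mu$, we may take $\tau(x)=\E[DS_Y(G^t)DS_Y(G)^T\mid S_Y(G)=x]$, which has norm at most $\sigma^2$. Finally, linear $F$ in~\eqref{eq:stein} give $I-\E\tau=\E[(X-b(X))X^T]$. This has norm at most $\delta$ by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
The first assertion holds because $\|\tau\|\le B$. The main point is a bound in Frobenius norm:
\begin{equation}\label{eq:frob}
\|M(h)\|_F\le3\|h\|_{1,2}.
\end{equation}
To prove it, we may assume $\E h=0$ and $\|h\|_{1,2}\le1$. Applying~\eqref{eq:stein} to the functions $h(x)x_j$ gives
\[
B\,M(h)=\E[h(X)\,b(X)X^T]-\E[\tau(X)\nabla h(X)\,X^T].
\]
The coordinates of $X$ are orthonormal in $L^2(\mu)$. So by Bessel's inequality the second matrix has Frobenius norm at most $(\E|\tau\nabla h|^2)^{1/2}\le B$. For the first matrix, let $\|N\|_F=1$. The function $b(x)^TNx$ has gradient $Db(x)^TNx+N^Tb(x)$, and each of these two terms has $L^2$ norm at most $1$. By the Poincar\'e inequality, $\E[h\,b^TNX]\le\Var(b^TNX)^{1/2}\le2\sqrt\kappa\le2B$. This proves~\eqref{eq:frob}.

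Extend $M$ to the Hilbert space obtained by completing under $\|\cdot\|_{1,2}$. Let $h_1,\dots,h_p$, with $p\le n^2$, be an orthonormal basis of $(\ker M)^\perp$. Let $T_i$ be the $p\times n$ matrix whose $(a,j)$ entry is $M(h_a)_{ij}$. Then $\sup_{v\in S}\inr gv=\|\sum_ig_iT_i\|$. For unit vectors $c\in\R^p$ and $\xi\in\R^n$, inequality~\eqref{eq:frob} and Bessel's inequality give, respectively,
\begin{align*}
\sum_i|T_i^Tc|^2&=\Big\|M\Big(\sum_ac_ah_a\Big)\Big\|_F^2\le9,\\
\sum_i|T_i\xi|^2&=\sum_i\sum_a(M(h_a)\xi)_i^2\le B^{-2}\sum_i\E(\tau(X)\xi)_i^2\le1.
\end{align*}
Fact~\ref{fact:nck} completes the proof.
\end{proof}

\section{Roadmap for proving Theorems~\ref{thm:poincare}, \ref{thm:logconcave} and~\ref{thm:pool}}

Both algorithms build a list of candidate frames. The matrices on the list depend on $f$, and the algorithm knows them only by name.

\begin{definition}
A \emph{$\delta$-list of cost $q$} is a random finite family $\cW$ of $k\times n$ matrices, whose names are generated without querying $f$, with the following two properties.
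\begin{enumerate}
\item For each $\pi\in\{\mu,\gamma\}$ there is a procedure that takes $x$, makes at most $q$ non-adaptive queries, and returns a vector $\hat V(x)\in\R^k$ for every $V\in\cW$. For every outcome of $\cW$, every $V\in\cW$ and every $l$, we have $\E_{x\sim\pi}(\hat V(x)_l-\inr{V_l}x)^2\le\delta^2$.
\item For each fixed frame $W$ and $\phi\in\cF$, with probability at least $0.9$ some $V\in\cW$ satisfies $\|VV^T-I\|_{\max}\le\delta$ and $|\Gamma_\phi(V)-\Gamma_\phi(W)|\le\delta$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:a}
If $\mu$ is $\kappa$-Poincar\'e, there is a $\delta$-list with both $q$ and $\log|\cW|$ at most $2^{\poly(\kappa k/\delta)}$.
\end{proposition}

\begin{proposition}\label{prop:b}
If $\mu$ is also isotropic and log-concave, there is a $\delta$-list with $q\le\poly(\kappa k/\delta)$ and $\log|\cW|\le\poly(\kappa k/\delta)\log n$.
\end{proposition}

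These are proved in Sections~\ref{sec:a} and~\ref{sec:b}. In both, it is enough to build a $\poly(k)\delta$-list and then rescale $\delta$. We first show that they imply our upper bounds.

\begin{lemma}\label{lem:verify}
Given a $\delta$-list of cost $q$, there is an algorithm making $O((q+1)\delta^{-2}\log(2k|\cW|))$ non-adaptive queries with the following guarantee. For each $\phi\in\cF$, with probability at least $0.8$ it estimates $\rho_{\mu,\{\phi\}}(f)$ to within $O(k\sqrt\kappa\,\delta)$. The queries do not depend on $\phi$.
\end{lemma}
\begin{proof}
Let $\theta$ range over the vectors $e_l$ and $(e_l+e_m)/\sqrt2$, $l\ne m$, in $\R^k$. By Hoeffding's inequality and a union bound, with probability $0.9$ we can estimate all the numbers
\[
\E[f(X)\phi(\hat V(X))]\qquad\text{and}\qquad\E[\cos\inr\theta{\hat V(G)}]
\]
to within $\delta$. They differ from $\Gamma_\phi(V)$ and $e^{-|V^T\theta|^2/2}$ by at most $k\delta$ and $2\delta$, respectively. Keep $V$ if all its cosine estimates are within $4\delta$ of $e^{-1/2}$. Output the largest correlation estimate of a kept matrix.

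Every $V$ with $\|VV^T-I\|_{\max}\le\delta$ is kept. Applying the second property of a list to a nearly optimal frame shows that the output is not too small. Conversely, a kept $V$ has $\|VV^T-I\|_{\max}=O(\delta)$. Replacing its singular values by $1$ gives a frame within Frobenius distance $\|VV^T-I\|_F=O(k\delta)$. By~\eqref{eq:lip}, the output is not too large.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:poincare} and~\ref{thm:logconcave}]
Let $t=\eps/(4s)$. Replacing each link $\phi$ by $\phi_t$ changes every correlation by at most $\eps/4$. The $j$th derivative of $\phi_t$ has norm at most $\sqrt{j!}\,t^{-j}$, so $t^3\phi_t/3\in\cF$. Choose $\delta$ so that the error in Lemma~\ref{lem:verify} is at most $\eps t^3/12$. Each $\rho_{\mu,\{\phi_t\}}(f)$ is then estimated to within $\eps/4$ with probability $0.8$.

If $\cC$ is finite, repeat the whole procedure $O(\log(2|\cC|))$ times, take the median for each link, and output the maximum. This succeeds with probability $0.9$. Proposition~\ref{prop:b} and Fact~\ref{fact:kls} now give Theorem~\ref{thm:logconcave}.

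For general $\cC$, note that $|WX|\le4\sqrt{\kappa k/\eps}$ except with probability $\eps/16$, for every frame $W$. The functions $\phi_t$ are bounded and $1/t$-Lipschitz. Rounding their values on a grid shows that on this ball they have an $\eps/8$-net in the uniform norm, of size $\exp((\kappa ks/\eps)^{O(k)})$. Passing to the net costs at most $\eps/4$, and Proposition~\ref{prop:a} gives Theorem~\ref{thm:poincare}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:halfspaces}]
The class is invariant under invertible affine maps, so we may pass to the affine hull of $\mu$ and make $\mu$ isotropic. If the dimension is below $\max(k,2)$, append independent Gaussian coordinates; this does not change the distance. The class consists of linear $k$-juntas with $2k$-smooth links.

Moving the unit normal and the threshold of a halfspace by $\alpha$ changes its affine form by $O(\alpha)$ in $L^2(\mu)$. By the density bound, this changes its sign with probability $O(\sqrt\alpha)$. Thresholds can be restricted to $[-1/\alpha,1/\alpha]$ at a smaller cost. Taking $\alpha$ to be a small multiple of $(\eps/k)^2$ leaves $(k/\eps)^{O(k^2)}|\mathcal G|$ links, and Theorem~\ref{thm:logconcave} applies.
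\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Let $t=\eps/(4s)$ and $\alpha=\eps t^3/72$. We have $\E|X|^2\le\kappa n$. So for $N$ depending only on $n,\kappa,\alpha$, with probability $0.99$ the empirical law of the labeled pool $(x_i,f(x_i))_{i\le N}$ is within $\alpha$ of the law of $(X,f(X))$ in the Wasserstein-$1$ metric.

Using only the points $x_i$, choose a measure $\mu'$ that is $\kappa$-Poincar\'e (and isotropic log-concave, in the second case), together with a coupling of cost at most $2\alpha$ between $\mu'$ and the empirical law of the $x_i$. This is possible because $\mu$ itself qualifies. Define a randomized oracle $f'$ as follows: on input $x'$, draw $i$ from the coupling conditioned on $x'$, and return $f(x_i)$.

For $\phi\in\cF$ and a frame $W$, the map $(x,y)\mapsto y\phi(Wx)$ is $2$-Lipschitz on $\R^n\times[-1,1]$. Hence $|\rho_{\mu',\{\phi\}}(f')-\rho_{\mu,\{\phi\}}(f)|\le6\alpha$. We may therefore apply Lemma~\ref{lem:verify} to $(\mu',f')$ in the proof of Theorems~\ref{thm:poincare} and~\ref{thm:logconcave}. This adds $18\alpha/t^3=\eps/4$ to an error of at most $3\eps/4$.
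\end{proof}

\section{Proof of Proposition~\ref{prop:a}}\label{sec:a}

For $z\in\R^k$, let $[z]$ be obtained by clipping each coordinate to $[-\kappa/\delta,\kappa/\delta]$ and rounding it to a multiple of $\delta$. Suppose that $A$ has rows of norm at most $2$, and that each coordinate of $\hat A(X)$ is within $\delta$ of that of $AX$ in $L^2$. Clipping a coordinate of $AX$ costs at most $4\delta$ in expectation, so
\begin{equation}\label{eq:round}
\E\big|[\hat A(X)]-AX\big|\le6k\delta .
\end{equation}
Let $\cZ=\{-1,1\}\times\{[z]:z\in\R^k\}$, so that $\log|\cZ|=O(k\log(\kappa/\delta))$. Take $\sigma$ and $J$ from~\eqref{eq:params}, and set
\[
\eta=\frac\delta{\sigma J},\qquad T=\lfloor k/\eta^2\rfloor+1,\qquad m=\lceil\eta^{-1}\ln(10T)\rceil,\qquad N=\big\lceil(k(|\cZ|+k)/\eta)^2\big\rceil .
\]
In this section $\poly$ stands for $\poly(\kappa k/\delta)$. We have $\eta\le\delta$, the numbers $1/\eta,T,m$ are at most $\poly$, and $N\le2^{\poly}$.

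\subsection{A library of residuals}

Partition the $k\times n$ matrices with rows of norm at most $1$ into \emph{cells}. Two matrices $R,R'$ in one cell must satisfy $\|RR^T-R'R'^T\|_{\max}\le\delta$, and the laws of $[RX]$ and $[R'X]$ must be within $\delta$ in $\ell_1$. Rounding entries and probabilities achieves this with $\exp(2^{\poly})$ cells. By~\eqref{eq:round}, matrices in one cell satisfy
\begin{equation}\label{eq:cell}
|\E\psi(RX)-\E\psi(R'X)|=O(k\delta)\qquad\text{for all }\psi\in\cF.
\end{equation}

In each cell, choose matrices $R^1,R^2,\dots$ greedily, allowing repetition. Writing $E_i$ for the span of the rows of $R^1,\dots,R^i$, we require each row of $R^i$ to have a projection of norm at most $2\eta$ on $E_{i-1}$. If $N$ matrices get chosen, stop and call the cell \emph{rich}. Otherwise the process gets stuck at some $E_p$ with $p<N$. In that case take a $\frac12$-net of the unit sphere of $E_p$, of size at most $5^{kN}$.

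Let $\mathcal R$ be the set of all chosen matrices, and let $\mathcal N$ be the union of the nets. Neither depends on $f$, and both have size at most $\exp(2^{\poly})$.

\begin{lemma}\label{lem:library}
Let $R$ have rows of norm at most $1$.
\begin{enumerate}
\item If the cell of $R$ is not rich, then $\inr{R_l}v\ge\eta$ for some $l$ and some $v\in\mathcal N$.
\item Suppose that the cell is rich. For every label $Z$ and every $A$ with rows of norm at most $2$, the cell contains some $R'\in\mathcal R$ with $\|R'A^T\|_{\max}\le6\eta$ and $\beta_Z(R'_l)\le3\eta$ for all $l$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case $R$ could not be chosen next. So one of its rows has a projection of norm more than $2\eta$ on $E_p$, and the net supplies $v$.

In the second case, let $r^i_l$ be the component of $R^i_l$ orthogonal to $E_{i-1}$. For fixed $l$, the vectors $r^1_l,\dots,r^N_l$ are orthogonal and have norm at most $1$. Hence $\frac1N\sum_i|\inr{r^i_l}v|\le N^{-1/2}$ whenever $|v|\le1$. The average over $i$ of
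\[
\sum_l\Big(\beta_Z(r^i_l)+\sum_{l'}|\inr{r^i_l}{A_{l'}/2}|\Big)
\]
is therefore at most $k(|\cZ|+k)N^{-1/2}\le\eta$. Take $R'=R^i$ for a minimizing $i$, and use $|R^i_l-r^i_l|\le2\eta$.
\end{proof}

\subsection{Construction of the list}

We build families $\cA_0,\dots,\cA_T$ of matrices, treating matrices with different derivations as different members. Each $\cA_t$ comes with evaluation procedures for $\mu$ and for $\gamma$, as in the definition of a list. These have cost $q_t$ and error at most $(2^t-1)\alpha$ in each row, where $\alpha=2^{-T}\delta$. We start with $\cA_0=\{0\}$ and $q_0=0$.

Given $\cA_t$, associate with each $A\in\cA_t$ the label
\[
Z_A(x)=\big(f(x),[\hat A(x)]\big),
\]
where $\hat A$ is computed by the procedure for $\mu$. Draw $m$ fresh anchors. The \emph{moves} at $A$ are the following vectors:
\begin{itemize}
\item the vectors $v_H(a)$ of the label $Z_A$, for each fresh anchor $a$ and each $H:\cZ\to\{-1,1\}$;
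\item the rows of $A/2$;
\item the vectors in $\mathcal N$.
\end{itemize}
Let $\cA_{t+1}$ consist of all matrices $A\pm\eta e_lv^T$, with $A\in\cA_t$, $l\le k$ and $v$ a move at $A$. Finally, set
\[
\cW=\{A+R':A\in\cA_0\cup\dots\cup\cA_T,\ R'\in\mathcal R\}.
\]
There are at most $m2^{|\cZ|}+k+|\mathcal N|$ moves at each matrix, so $\log|\cW|\le2^{\poly}$.

It remains to evaluate the moves. For $a=(x,j)$, the vector $v_H(a)$ is exactly the vector of the following probe: on input $g$, run the $\sigma$-chain from $x$ with $G_0=g$, and return $H(Z_A(X_{j+1}))$. There is no approximation here, because $v_H(a)$ is defined from the computed label $Z_A$ and not from the true value of $Ax$. One call of this probe costs $q_t+1$ queries and serves all pairs $(A,H)$ at once. By Lemma~\ref{lem:eval}, we can evaluate all moves of the first kind with error $\alpha$, under $\mu$ or under $\gamma$. Moves of the second kind are evaluated by the procedures for $\cA_t$. Those of the third kind, and the matrices in $\mathcal R$, are known explicitly.

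The error for $\cA_{t+1}$ is thus at most $2(2^t-1)\alpha+\alpha$, as required, and
\[
q_{t+1}\le q_t+m\cdot\poly(\kappa/\alpha)\cdot(q_t+1).
\]
Hence the total cost is $2^{\poly}$. The answers of the oracle never affect where the chains move, so all queries are non-adaptive.

\subsection{The list contains a good matrix}

Fix a frame $W$ and $\phi\in\cF$. We follow a path through $\cA_0,\cA_1,\dots$, keeping the rows of $R=W-A$ of norm at most $1$. The rows of $A$ then have norm at most $2$, so all moves at $A$ have norm at most $1$. We stop when
\begin{equation}\label{eq:stop}
\beta_{Z_A}(R_l)\le2\eta\text{ for all }l,\qquad\|RA^T\|_{\max}\le2\eta,\qquad\text{and the cell of $R$ is rich.}
\end{equation}

If one of these conditions fails, we look for a row $R_l$ and a move $v$ with $|\inr{R_l}v|\ge\eta$. When the second fails, a row of $A/2$ will do. When the third fails, Lemma~\ref{lem:library} provides $v$. When the first fails, the random variable $\max_H\inr{R_l}{v_H(a)}\in[0,1]$ has mean more than $2\eta$, so it is at least $\eta$ with probability at least $\eta$. The fresh anchors are independent of $A$ and of the procedure defining $Z_A$. A suitable move therefore exists except with probability $(1-\eta)^m\le1/(10T)$.

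Given such a move, replace $A$ by $A\pm\eta e_lv^T$, using the sign of $\inr{R_l}v$. This decreases $|R_l|^2$ by at least $\eta^2$. Since $\|W\|_F^2=k$, it cannot happen $T$ times. So with probability at least $0.9$ we reach a matrix $A$ satisfying~\eqref{eq:stop}.

Apply Lemma~\ref{lem:library} to $R$, $Z_A$ and $A$ to obtain $R'$, and let $V=A+R'\in\cW$. Comparing $VV^T$ with $I=(A+R)(A+R)^T$ gives $\|VV^T-I\|_{\max}\le\delta+16\eta\le17\delta$. For $(y,z)\in\cZ$, let $\psi_{(y,z)}=y\,\phi(z+\cdot)$, which lies in $\cF$. Then
\begin{align*}
\Gamma_\phi(W)&\approx\E[\psi_{Z_A(X)}(RX)]\approx\E[\psi_{Z_A(X)}(RX^*)]\\
&\approx\E[\psi_{Z_A(X)}(R'X^*)]\approx\E[\psi_{Z_A(X)}(R'X)]\approx\Gamma_\phi(V),
\end{align*}
where each step has error $O(k\delta)$. The first and last steps are~\eqref{eq:round}. The second and fourth are Theorem~\ref{thm:decouple}, since $\sigma J\eta=\delta$. The middle step is~\eqref{eq:cell}. This proves Proposition~\ref{prop:a}.\qed

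\section{Proof of Proposition~\ref{prop:b}}\label{sec:b}

We use $\eta$, $\cD$ and $u$ from Theorem~\ref{thm:invariance}. The following lemma, which uses the group lasso objective~\cite{YL06}, replaces a frame by a short combination of given vectors without increasing its operator norm.

\begin{lemma}\label{lem:lasso}
Let $W$ be a frame and let $\cV\subset\R^n$ be finite. There is a matrix $A=\sum_{v\in\cV}c_vv^T$, with $c_v\in\R^k$, such that $\sum_v|c_v|\le k/(2\eta)$, $AA^T\preceq I$, and $|(W-A)v|\le\eta$ for all $v\in\cV$.
\end{lemma}
\begin{proof}
Minimize $\frac12\|W-\sum_vc_vv^T\|_F^2+\eta\sum_v|c_v|$. Comparison with $c=0$ gives the first bound. Let $R=W-A$. The optimality conditions say that $|Rv|\le\eta$ for all $v$, and that $Rv=\eta c_v/|c_v|$ when $c_v\ne0$. Hence $RA^T=\eta\sum_{c_v\ne0}c_vc_v^T/|c_v|$ is positive semidefinite. It follows that $AA^T=I-RR^T-2RA^T\preceq I$.
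\end{proof}

\paragraph{The list.}
Draw $x_1,\dots,x_m\sim\mu$, where $m=\lceil100/\eta^4\rceil$, and let $\cV$ be the family consisting of $0$, the vectors of $\cD$, and $u(x_1),\dots,u(x_m)$. Since $|u|\le1$, Chebyshev's inequality shows that with probability $0.99$,
\begin{equation}\label{eq:pca}
\Big\|\frac1m\sum_iu(x_i)u(x_i)^T-\E[u(X)u(X)^T]\Big\|_F\le\eta^2 .
\end{equation}
Draw also a uniformly random frame $\Theta$. For $|v|\le1$, concentration on the sphere gives $\Pr[|\Theta v|>\eta^2/k]\le2k\exp(-n\eta^4/2k^3)$. So if $n\ge2k^3\eta^{-4}\ln(200k|\cV|)$, then with probability $0.99$,
\begin{equation}\label{eq:theta}
|\Theta v|\le\eta^2/k\qquad\text{for all }v\in\cV.
\end{equation}
If $n$ is smaller than this, then $n\le\poly(\kappa k/\delta)\log n$. In that case an explicit $\delta$-net of all frames already proves the proposition, by~\eqref{eq:lip}. So assume that $n$ is large and that both~\eqref{eq:pca} and~\eqref{eq:theta} hold.

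Let $\Lambda=k^{3/2}/\eta$ and $p=\lceil\Lambda^2/\delta^2\rceil$. The list $\cW$ consists of all matrices
\[
\frac\Lambda p\sum_{i=1}^p\pm e_{l_i}v_i^T+P\Theta ,
\]
where $l_i\le k$, $v_i\in\cV$, and $P$ ranges over a $\delta$-net, in Frobenius norm, of the $k\times k$ matrices of operator norm at most $1$. Thus $\log|\cW|\le\poly(\kappa k/\delta)\log n$. The only unknown vectors are the $u(x_i)$, and each has a one-query probe. Evaluating them with error $\delta/\Lambda$ by Lemma~\ref{lem:eval} evaluates the whole list with error $\delta$, at cost $\poly(\kappa k/\delta)$.

\paragraph{The list contains a good matrix.}
Given a frame $W$, take $A$ from Lemma~\ref{lem:lasso}, and set
\[
W'=A+(I-AA^T)^{1/2}\,\Theta,\qquad\Delta=W'-W.
\]
By~\eqref{eq:theta}, $\|\Theta A^T\|\le(\eta^2/k)\sum_v|c_v|\le\eta/2$. Hence $\|W'W'^T-I\|\le\eta$, and in particular the rows of $W'$ have norm at most $2$. Also $|\Delta v|\le2\eta$ for every $v\in\cV$. Combining this with~\eqref{eq:pca} gives $\E\inr{\Delta_l}{u(X)}^2\le4\eta^2+16\eta^2$.

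All three hypotheses of Theorem~\ref{thm:invariance} now hold, so $|\Gamma_\phi(W')-\Gamma_\phi(W)|=O(k^3\delta)$. Finally, $A/\Lambda$ lies in the convex hull of the matrices $\pm e_lv^T$ with $v\in\cV$. By Maurey's lemma, some $V\in\cW$ has $\|V-W'\|_F\le2\delta$. Then $\|VV^T-I\|_{\max}=O(\delta)$, and $|\Gamma_\phi(V)-\Gamma_\phi(W')|\le2\delta$ by isotropy. This proves Proposition~\ref{prop:b}.\qed

\section{A lower bound without a spectral gap}

We hide a linear code in the variances of the coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=2^m$, and index the coordinates by $i\in\mathbb F_2^m$. Let $N=C_0m$, where $C_0$ is a large integer constant. Greedily choose $a_1,\dots,a_N\in\mathbb F_2^m$ so that any $q=\lfloor cm\rfloor$ of them are linearly independent. This is possible for small enough $c=c(C_0)>0$, since then $\sum_{j<q}\binom Nj<2^m$. Put $\chi_i(j)=(-1)^{i\cdot a_j}$.

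For $(j,e)\in\{1,\dots,N\}\times\{-1,1\}$, consider the centered Gaussian whose coordinates are independent with variances $1+\frac12e\chi_i(j)$. Let $\mu$ be the uniform mixture of these, which is isotropic. Any two components have different variances in at least $n/2$ coordinates. So the maximum likelihood guess $(j(x),e(x))$ of the component is wrong with probability at most $2Ne^{-\Omega(n)}$.

For $y\in\{-1,1\}^N$, let $f_y(x)=e(x)\,y_{j(x)}$. A query to $f_y$ reveals one coordinate of $y$. If $i$ is uniform, any $q$ coordinates of $\chi_i$ are independent and uniform. Hence $q$ adaptive queries cannot distinguish $y=\chi_i$ from a uniformly random $y$.

Let $\Phi$ be the Gaussian distribution function, and for $t\in[-1,1]$ let
\[
\Psi_b(t)=\Phi\big(b/\sqrt{1-t/2}\big)-\Phi\big(b/\sqrt{1+t/2}\big).
\]
This function is odd and $1$-Lipschitz. For a unit vector $\theta$, the correlation of $f_y$ with $\sgn(\inr\theta x-b)$ is
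\begin{equation}\label{eq:corr}
\frac1N\sum_jy_j\,\Psi_b\Big(\sum_i\theta_i^2\chi_i(j)\Big)+o(1),
\end{equation}
uniformly in $\theta$ and $b$. If $y=\chi_i$, then the $i$th coordinate direction with $b=1$ gives $\Psi_1(1)-o(1)>0.12$.

Now let $y$ be uniform. The vectors $\sum_i\theta_i^2\chi_i$ lie in the convex hull of $n$ sign vectors. By the contraction principle~\cite[Theorem 4.12]{LT91}, applying a $1$-Lipschitz function that vanishes at $0$ to each coordinate at most doubles the expected supremum of the absolute value of a Rademacher sum. So for fixed $b$, the expected supremum over $\theta$ of the absolute value of the main term in~\eqref{eq:corr} is at most $2\sqrt{2\ln(2n)/N}=O(C_0^{-1/2})$. The functions $\Psi_b$ have a uniform $0.01$-net whose size is an absolute constant. For large $C_0$, it follows that with probability $0.99$ every halfspace has correlation at most $0.03$ with $f_y$.

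The distances to halfspaces in the two cases differ by more than $0.04$. An estimator with error $0.02$ would distinguish them, so it must make more than $q=\Omega(\log n)$ queries.
\end{proof}

\end{document}
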